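\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\hash}{\operatorname{hash}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\Pos}{\operatorname{Pos}}
\newcommand{\Ex}{\mathbf{E}}
\begin{document}

\title{An unconditionally secure quantum cipher with a short key for a family of sources that admits no classical one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study entropically secure encryption of a classical message whose distribution is known to the adversary, while the sender and the receiver know only a family that contains it. We show that for some families the required key length depends drastically on whether the ciphertext is classical or quantum.

More precisely, there is a constant $C$ such that for every $0<\epsilon\le 1/2$ and $n\ge\epsilon^{-C}$ some finite family of distributions on $n$-bit messages has two properties. It has a quantum cipher with leakage $\epsilon$ and a key of at most $\epsilon^{-C}$ bits, independently of $n$. Yet every classical cipher with a key of at most $(1-\epsilon)n$ bits has leakage at least $1-\epsilon$ on some member of the family. The family is built for this purpose by a probabilistic argument, and computational efficiency is not claimed.
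\end{abstract}

\textbf{Keywords:} {\it cryptography, unconditionally secure cipher, entropic security, unknown statistics, quantum ciphertext, contextuality, uncertainty relation.}

\section{Introduction}

In secret-key cryptography Alice sends a message to Bob over a channel observed by Eve, and the only advantage Alice and Bob have is a shared key. C.~Shannon proved that if Eve has unlimited computing power and must learn nothing, then the key cannot be shorter than the entropy of the message \cite{sh}. Entropic security, introduced by Russell and Wang \cite{rw} and developed by Dodis and Smith \cite{ds}, asks a little less. The ciphertext may increase Eve's chance of guessing any given function of the message by at most $\epsilon$, which is called the leakage. For $n$-bit messages of min-entropy $h$, a key of $n-h+2\log(1/\epsilon)+O(1)$ bits is then sufficient.

Ryabko showed that $2\log(1/\epsilon)+O(1)$ bits suffice for any known distribution \cite{r1}. In \cite{r2} he considered a distribution which is only known to lie in a family $P$, and obtained the key length $\log S_P+2\log(1/\epsilon)+O(1)$, where $S_P$ is the Shtarkov sum of universal coding \cite{sht}. So, for fixed leakage, the only possible reason for a long key is that the statistics are unknown. The question of this paper is whether that cost is determined by the family alone or also by the physical nature of the ciphertext.

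Earlier results suggest the first answer. Quantum ciphertexts do not shorten the key of a perfect cipher \cite{amtw}, and the key lengths in the quantum theory of entropic security for bounded min-entropy have the same form as the classical ones \cite{dd}. We show below that for every convex family the possible saving is small, too.

For general families the answer turns out to be the opposite. For each $0<\epsilon\le1/2$ and all sufficiently large $n$ we construct a finite family for which a quantum cipher attains leakage $\epsilon$ with a key whose length is polynomial in $1/\epsilon$ and does not depend on $n$. For the same family, any classical cipher with a key of at most $(1-\epsilon)n$ bits has leakage at least $1-\epsilon$ (Theorem 3). Classically, then, almost nothing can be gained over the one-time pad. In both cases the message and the key are classical, the key is used once, decryption is exact, and the definition of security is the same. To our knowledge, no unbounded separation of this kind was known.

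The closest earlier work is on information locking \cite{dhlst,fhs}, from which we take the idea of using the key to hide the choice of a measurement. Fawzi, Hayden and Sen \cite{fhs} lock a uniformly distributed message with a key of constant length, so that the result of any measurement is almost independent of the message. Classical ciphers with a short key cannot meet this stronger requirement, but for a uniform message they do provide entropic security. Locking by itself therefore does not answer our question.

The construction rests on contextuality, in the form of the Peres--Mermin square \cite{pe,me}, and on Raz's parallel repetition theorem \cite{raz}. Contextuality has been related to cryptography in \cite{ho,vw}, and the fact that quantum side information can defeat an uncertainty relation is the subject of \cite{be}. Three other ideas come from elsewhere. Two systems supply seeds to one another, as in \cite{cy}; a condenser has a constant number of seeds, as in \cite{bkssw}; and a true sample is hidden among independent ones, as in the convex-split lemma \cite{adj}. The main new steps are an uncertainty inequality that uses only the consistency of a bounded number of measurements (Lemma 2) and its conversion into an attack on all classical ciphers with a short key.

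\section{Definitions and preliminaries}

\subsection{Basic concepts}

The message $M\in\{0,1\}^n$ obeys a distribution $p$ from a family $P$. Alice and Bob know $P$ and share a uniform key $K\in\{0,1\}^k$ independent of $M$. Eve knows the cipher and $p$, and her only other information is the ciphertext $Y$. Logarithms are binary, $\Ex$ denotes expectation, and $SD(\mu,\nu)=\frac12\sum_a|\mu(a)-\nu(a)|$.

In a {\it classical cipher}, $Y$ is a word computed from $M$, $K$ and Alice's private random bits, and $M$ is a function of $Y$ and $K$. In a {\it quantum cipher}, $Y$ is a finite-dimensional quantum system prepared in a state that depends on $M$ and $K$. Bob recovers $M$ with probability one by a measurement that depends on $K$, and Eve may apply any measurement to the whole of $Y$. The length of $Y$ is not restricted, and no entanglement is shared in advance.

{\bf Definition 1} \cite{ds,r2}. A cipher is {\it $\epsilon$-entropically secure} for $P$ if for every $p\in P$ and every adversary $A$ there is an adversary $\hat A$, who does not receive $Y$, such that for all functions $f$
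$$
|\Pr\{A(Y)=f(M)\}-\Pr\{\hat A=f(M)\}|\le\epsilon .
$$

{\bf Definition 2} \cite{ds,r2}. A cipher is {\it $\epsilon$-indistinguishable} for $P$ if there is a single state $\sigma$ such that, for every $p\in P$, the average state of $Y$ is within trace distance $\epsilon$ of $\sigma$. For a classical cipher $\sigma$ is a distribution and the distance is $SD$.

\subsection{Ciphers based on universal coding}

Let $S_P=\sum_u\sup_{p\in P}p(u)$.

{\bf Theorem 1} \cite{r2}. {\it For every family $P$ and $0<\epsilon<1$ there are an $\epsilon$-entropically secure classical cipher and an $\epsilon$-indistinguishable classical cipher with key length $\log S_P+2\log(1/\epsilon)+O(1)$.}

The following consequence is not needed for the main theorem, but it shows where a separation cannot be found.

{\bf Proposition 1.} {\it Let $0<\epsilon<1$. Suppose a quantum cipher with a $k$-bit key is $\epsilon$-indistinguishable for $P$, or $P$ is convex and the cipher is $\epsilon$-entropically secure for $P$. Then $P$ has a $5\sqrt\epsilon$-entropically secure classical cipher and a $5\sqrt\epsilon$-indistinguishable classical cipher with key length $k+2\log(1/\epsilon)+O(1)$.}

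{\it Proof.} By averaging, Definition 1 extends to randomised functions $f$. In the convex case apply it to $(p_0+p_1)/2$, with $f(M)$ the index of the component that produced $M$. We find that the average ciphertexts of any $p_0,p_1\in P$ are within trace distance $2\epsilon$. So in both cases Definition 2 holds with $2\epsilon$ and some $\sigma$.

Let $(B_{u,K})_u$ be the operators of Bob's measurement, and define the distribution $q(u)=2^{-k}\sum_K\Tr(B_{u,K}\sigma)$. Fix $p\in P$. By Uhlmann's theorem and the inequalities between fidelity and trace distance \cite[Ch.~9]{nc}, the joint state of $(M,K,Y)$ is within trace distance $2\sqrt\epsilon$ of a state whose $Y$-marginal is $\sigma$. Measure $M$ and $K$ and decrypt. The event that both the message and Bob's answer equal $u$ has probability $p(u)$ in the first state and at most $2^kq(u)$ in the second. Hence
$$
\delta=\sum_u\max(0,\,p(u)-2^kq(u))\le2\sqrt\epsilon .
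$$
The distribution $p'=\min(p,2^kq)+\delta q$ satisfies $SD(p,p')\le\delta$ and $p'\le(2^k+1)q$. Apply Theorem 1 to the family of all such $p'$, whose Shtarkov sum is at most $2^k+1$. Replacing $p'$ by $p$ adds at most $2\delta$ to either security parameter. \hfill$\Box$

\subsection{Measurements and their refinements}

By a {\it measurement} $z$ we now mean a set of nonzero orthogonal projectors $\Pi^z_a$ with sum $I$, indexed by the {\it outcomes} $a$. A measurement $z'$ {\it refines} $z$ if each outcome $a$ of $z'$ determines an outcome $a|_z$ of $z$ so that $\Pi^z_b=\sum_{a:\,a|_z=b}\Pi^{z'}_a$. Put
$$
\rho^z_b=\Pi^z_b/\Tr\Pi^z_b,\qquad \Pr(a\mid b)=\Tr\Pi^{z'}_a/\Tr\Pi^z_b\quad\mbox{for } a|_z=b .
$$
Measuring the state $\rho^z_b$ with $z$ gives $b$ with certainty, and
\begin{equation}\label{ref}
\rho^z_b=\sum_{a:\,a|_z=b}\Pr(a\mid b)\,\rho^{z'}_a .
\end{equation}

A one-qubit example shows how (\ref{ref}) will be used. The trivial measurement, whose only projector is $I$, is refined by the measurement in any basis, and its state $I/2$ is a random bit written in any basis. Let Alice write a random bit into one of $D$ qubits, chosen at random, and leave the others in the state $I/2$. Whatever the basis, Eve sees $D$ random bits and cannot tell which one is meaningful. Thus a coarse outcome serves as a decoy for all its refinements at once. To imitate this with a classical word, Alice would have to assign outcomes to many measurements in advance and consistently. The next subsection recalls why this may be impossible.

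\subsection{The Peres--Mermin square}

Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices. To each {\it cell} $c$ of a $3\times3$ table assign an observable $\Gamma(c)$ on $\mathbb C^4$ as follows \cite{pe,me}:
$$
\begin{array}{ccc}
\mathsf X\otimes I& I\otimes\mathsf X&\mathsf X\otimes\mathsf X\\
I\otimes\mathsf Z&\mathsf Z\otimes I&\mathsf Z\otimes\mathsf Z\\
\mathsf X\otimes\mathsf Z&\mathsf Z\otimes\mathsf X&\mathsf Y\otimes\mathsf Y
\end{array}
$$
Any two of them commute or anticommute. On each {\it line} (row or column) they commute. Their product is $-I$ on the last column and $I$ on the other five lines. We read the eigenvalue $(-1)^g$ as the bit $g$. Measuring a line then gives a {\it valid filling}: three bits whose sum is odd for the last column and even otherwise. No assignment of nine bits is valid on all six lines.

For $s\ge1$, a {\it direction} is an $s$-tuple $x$ of cells. For an $s$-tuple $v$ of lines write $x\in v$ if $x_i\in v_i$ for all $i$. If $v$ is uniform and $x$ is uniform in $v$, then $x$ is a uniform direction. A valid filling $g$ of $v$ is an $s$-tuple of valid fillings of its lines, and it gives a word $g(x)\in\{0,1\}^s$ for each $x\in v$. For a map $F$ from directions to $\{0,1\}^s$ put
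$$
\val(F,v)=\max_{g\ \mathrm{valid}}\ \Pr_{x\in v}\{g(x)=F(x)\} .
$$
Consider the game in which one player validly fills a random line, the other names the bit in a random cell of that line, and they win if they agree. Its classical value is below one, so the parallel repetition theorem gives the following.

{\bf Theorem 2} \cite{raz}. {\it There is an absolute constant $\beta\in(0,1)$ such that $\Ex_v\val(F,v)\le\beta^s$ for all $s$ and $F$.}

\section{The system of measurements}

Fix $0<\eta\le1/2$. Let $s$ be the least positive integer with $\beta^s\le\eta$, and put
$$
N=9^s,\qquad J=\lceil 22Ns/\eta^2\rceil,\qquad \kappa=20Ns .
$$
These numbers are bounded by a polynomial in $1/\eta$. Let $t\ge J/\eta$ be an integer, let $m=4tN+1$, and let $\Omega$ be the set of $m\times s$ matrices over $\mathbb F_2$. Note that $\log|\Omega|\le5tNs$.

\subsection{Hash functions}

A {\it frame} is an ordered basis $\alpha=(\alpha_0,\dots,\alpha_{m-1})$ of $\mathbb F_2^m$ with $\alpha_j\cdot\alpha_j=1$ and $\alpha_j\cdot\alpha_{j'}=0$ for $j\ne j'$. Divide $\{1,\dots,m-1\}$ into blocks $I_x$ of size $4t$, one for each of the $N$ directions, and define
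$$
\hash_{\alpha,x}(a)=(\alpha_j^{\top}a)_{j\in I_x},\qquad a\in\Omega .
$$

{\bf Lemma 1.} {\it There are frames $\alpha(b,\tau)$ and maps $h_\tau:\Omega^2\to\{0,1\}^t$, where $b\in\Omega$ and $1\le\tau\le J$, with the following properties.

i) Call $b$ bad for $(G,x)$ if $\hash_{\alpha(b,\tau),x}$ fails to be injective on $G$ for more than $\eta J$ values of $\tau$. For every direction $x$ and every $G\subset\Omega$ with $1\le|G|\le2^t$, fewer than $|G|$ elements are bad for $(G,x)$.

ii) For any sets $L_1,\dots,L_J\subset\{0,1\}^t$ of size at most $2^{(1-\eta)t}$, fewer than $2^t$ pairs $(a,b)$ satisfy $h_\tau(a,b)\in L_\tau$ for more than $\eta J$ values of $\tau$.}

{\it Proof.} i) Choose the frames independently and uniformly. A frame is the list of rows of an orthogonal matrix over $\mathbb F_2$, which we also denote by $\alpha$. Such a matrix fixes the all-ones vector $\mathbf1$ and preserves the parity of weight. As $m$ is odd, $\mathbb F_2^m$ is the orthogonal direct sum of $\langle\mathbf1\rangle$ and the even-weight subspace, on which the dot product is alternating and nondegenerate. Every symplectic map of this subspace extends to an orthogonal map. So the orthogonal group is transitive on nonzero vectors of even weight.

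Let $\gamma\ne0$. If $\gamma=\mathbf1$, then $\alpha\gamma$ never vanishes on $I_x$. Otherwise the even-weight component of $\alpha\gamma$ is uniform among nonzero even-weight vectors, and $\alpha\gamma$ vanishes on $I_x$ with probability at most $2^{m-4t-1}/(2^{m-1}-1)\le2^{1-4t}$. Two distinct matrices differ in some column. Hence the hash fails to be injective on $G$ with probability at most $\binom{|G|}{2}2^{1-4t}\le2^{-2t}$.

A given $b$ is therefore bad with probability at most $2^J2^{-2t\eta J}\le2^{-t\eta J}\le|\Omega|^{-3}$, independently for different $b$. Summing over $x$, over $G$ of size $j$ and over $j$-element sets of values $b$, we bound the probability that i) fails by $N\sum_{j\ge1}|\Omega|^{2j}|\Omega|^{-3j}<1$.

ii) Choose all values of the maps independently and uniformly. It suffices to consider sets of size $\lfloor2^{(1-\eta)t}\rfloor$. For fixed sets, a given pair has the stated property with probability at most
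$$
2^J2^{-\eta^2tJ}\le2^{-\eta^2tJ/2}\le|\Omega|^{-2}2^{-t}.
$$
So the probability that $2^t$ pairs have it is at most $2^{-t2^t}$. The number of choices of the sets is at most $2^{tJ2^{(1-\eta)t}}$, which is less than $2^{t2^t}$ because $2^{\eta t}\ge2^J>J$. \hfill$\Box$

\subsection{Constructing the measurements}

A {\it register} is a tensor product of $ms$ copies of $\mathbb C^4$, arranged in $m$ rows and $s$ columns. For a column $i$, a cell $c$ and $\gamma\in\mathbb F_2^m$, let $\Gamma_i(c,\gamma)$ act as $\Gamma(c)$ on those factors of column $i$ where $\gamma$ has a one, and as the identity elsewhere. The following facts are immediate from Section 2.4.
\begin{itemize}
\item $\Gamma_i(c,\gamma)$ and $\Gamma_{i'}(c',\gamma')$ commute if $i\ne i'$, or $\gamma\cdot\gamma'=0$, or $c,c'$ lie on a common line.
\item If $\gamma\cdot\gamma=1$, the product of $\Gamma_i(c,\gamma)$ over the cells of a line is $\pm I$, with the same sign as in the square.
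\end{itemize}
Consequently the following measurements on a register are well defined. In each of them $i$ runs over all columns.
\begin{itemize}
\item $W_x$ measures $\Gamma(x_i)$ on every factor of column $i$. Its outcome is a matrix $a\in\Omega$, and the bit of $\Gamma_i(x_i,\gamma)$ is then the $i$th entry of $\gamma^\top a$.
\item $U_\alpha$ measures $\Gamma_i(x_i,\alpha_j)$ for all directions $x$ and all $j\in I_x$. Its outcome is $u=(u_x)_x$, where $u_x$ consists of the bits with $j\in I_x$.
\item $V_{\alpha,v}$ measures the observables of $U_\alpha$ and also $\Gamma_i(c,\alpha_0)$ for $c\in v_i$. Its outcome is $(u,g)$, where $g$ is a valid filling of $v$.
\item $C_{\alpha,x}$ measures $\Gamma_i(x_i,\alpha_j)$ for $j\in I_x\cup\{0\}$.
\end{itemize}
Here $V_{\alpha,v}$ refines $U_\alpha$. Also $W_x$ and, for $x\in v$, $V_{\alpha,v}$ refine $C_{\alpha,x}$, through the maps
\begin{equation}\label{maps}
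a\mapsto(\hash_{\alpha,x}(a),\,\alpha_0^\top a),\qquad (u,g)\mapsto(u_x,\,g(x)).
\end{equation}

Let $\mathcal H$ be the tensor product of two registers, so that $\dim\mathcal H=2^{4ms}\le2^{\kappa t}$. We define a set $\mathcal Z$ of named measurements on $\mathcal H$ and a set $E$ of {\it edges}. An edge is a pair $e=(e^-,e^+)$ of distinct names such that $e^+$ refines $e^-$.

i) For all directions $x,y$ include $W_{xy}=W_x\otimes W_y$, with outcomes $(a,b)\in\Omega^2$.

ii) For all $y,\tau$ consider the following procedure. Apply $W_y$ to the second register, obtain $b$, and put $\alpha=\alpha(b,\tau)$. Then apply $U_\alpha$, $V_{\alpha,v}$ or $C_{\alpha,x}$ to the first register, and output both results. This defines the measurements $U_{y\tau}$, $V_{y\tau v}$ and $C_{y\tau x}$. Include them for all $v$ and $x$, with the edges
$$
(C_{y\tau x},W_{xy}),\qquad (C_{y\tau x},V_{y\tau v})\ \mbox{ for }x\in v,\qquad (U_{y\tau},V_{y\tau v}).
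$$

iii) Include the measurements and edges obtained from ii) by exchanging the roles of the registers.

iv) Include the measurements $H_{xy\tau}$ that report only $h_\tau(a,b)$, where $(a,b)$ is the outcome of $W_{xy}$, with the edges $(H_{xy\tau},W_{xy})$. These $Q=N^2J$ measurements are called {\it short}. Each has at most $2^t$ outcomes.

v) Include the trivial measurement $o$ and the edges $(o,z)$ for all $z\ne o$.

The graph $(\mathcal Z,E)$ does not depend on $t$, and its size is polynomial in $1/\eta$. Each short measurement occurs exactly once as $e^-$ and exactly once as $e^+$.

\subsection{The uncertainty inequality}

Let $w=(w_z)_{z\in\mathcal Z}$ be arbitrary distributions on the outcomes of the measurements. They need not come from a quantum state. Their inconsistency is
$$
\Delta(w)=\sum_{e\in E}SD\big(w_{e^-},\,w_{e^+}|_{e^-}\big),
$$
where $w_{e^+}|_{e^-}$ is the distribution of $a|_{e^-}$ when $a$ obeys $w_{e^+}$. A {\it list system} assigns to each short $z$ a set $L_z$ of at most $2^{(1-\eta)t}$ outcomes.

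{\bf Lemma 2.} {\it For every $w$ and every list system,}
$$
\frac1Q\sum_{z\ \mathrm{short}}w_z(L_z)\le5\eta+7\Delta(w).
$$

{\it Proof.} Write $\Delta=\Delta(w)$. We repeatedly use that a $[0,1]$-valued function of the outcome of $e^-$ has means under $w_{e^-}$ and $w_{e^+}$ that differ by at most $\Delta$.

Fix $x,y$, and let $\mathcal B_{xy}$ be the set of pairs $(a,b)$ with $h_\tau(a,b)\in L_{H_{xy\tau}}$ for more than $\eta J$ values of $\tau$. By Lemma 1 ii), $|\mathcal B_{xy}|<2^t$. Also
\begin{equation}\label{heavy}
\Ex_\tau\, w_{H_{xy\tau}}(L_{H_{xy\tau}})\le\Delta+\eta+w_{W_{xy}}(\mathcal B_{xy}).
\end{equation}

Let $G$ and $G'$ initially be the projections of $\mathcal B_{xy}$ on the first and second coordinates. Repeat the following step while both are nonempty. If $|G'|\ge|G|$, then by Lemma 1 i) some $b\in G'$ is not bad for $(G,x)$; record $G_{xy}(b)=G$ and delete $b$ from $G'$. Otherwise some $a\in G$ is not bad for $(G',y)$; record $G'_{xy}(a)=G'$ and delete $a$ from $G$. Sets that are never recorded are taken to be empty. Each pair in $\mathcal B_{xy}$ has a coordinate that is deleted, and considering the one deleted first we get
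\begin{equation}\label{cover}
(a,b)\in\mathcal B_{xy}\quad\Longrightarrow\quad a\in G_{xy}(b)\ \mbox{ or }\ b\in G'_{xy}(a).
\end{equation}

We bound the probability of the first alternative for fixed $y$ and uniform $x$. Given $\tau$ and an outcome $(u,b)$ of $U_{y\tau}$, put $\alpha=\alpha(b,\tau)$ and define a map $F_{\tau ub}$ on directions. If some $a'\in G_{xy}(b)$ has $\hash_{\alpha,x}(a')=u_x$, take the first such $a'$ and let $F_{\tau ub}(x)=\alpha_0^\top a'$. Otherwise let $F_{\tau ub}(x)=0$.

The value $F_{\tau ub}(x)$ depends on $u$ only through $u_x$. So ``the bits of $\Gamma_i(x_i,\alpha_0)$, $1\le i\le s$, form the word $F_{\tau ub}(x)$'' is an event $\mathcal E_{\tau x}$ about the outcome of $C_{y\tau x}$. If $a\in G_{xy}(b)$, then the hash is injective on $G_{xy}(b)$ for at least $(1-\eta)J$ values of $\tau$. For these $\tau$, by (\ref{maps}), the outcome $(a,b)$ of $W_{xy}$ implies $\mathcal E_{\tau x}$. Thus
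$$
w_{W_{xy}}\{a\in G_{xy}(b)\}\le\eta+\Delta+\Ex_\tau\,w_{C_{y\tau x}}(\mathcal E_{\tau x}).
$$
For each $\tau$, we pass first to $V_{y\tau v}$ and then to $U_{y\tau}$:
\begin{align*}
\Ex_x\,w_{C_{y\tau x}}(\mathcal E_{\tau x})
&\le\Delta+\Ex_v\Ex_{x\in v}\,w_{V_{y\tau v}}\{g(x)=F_{\tau ub}(x)\}\\
&\le\Delta+\Ex_v\Ex_{(u,g,b)\sim w_{V_{y\tau v}}}\val(F_{\tau ub},v)\\
&\le2\Delta+\Ex_{(u,b)\sim w_{U_{y\tau}}}\Ex_v\val(F_{\tau ub},v)\ \le\ 2\Delta+\eta .
\end{align*}
The last inequality is Theorem 2. So the first alternative in (\ref{cover}) has probability at most $2\eta+3\Delta$ on average over $x,y$. By step iii) of the construction the same holds for the second. Averaging (\ref{heavy}) over $x,y$ gives $\Delta+\eta+2(2\eta+3\Delta)=5\eta+7\Delta$. \hfill$\Box$

Eve will use the dual form of this inequality. Let $\phi=(\phi_e)_{e\in E}$, where $\phi_e$ is a real function of the outcome of $e^-$. For an outcome $a$ of $z$ put
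$$
\dv\phi(z,a)=\sum_{e:\,e^+=z}\phi_e(a|_{e^-})-\sum_{e:\,e^-=z}\phi_e(a).
$$
Given a list system, let $\chi(z,a)=1/Q$ if $z$ is short and $a\in L_z$, and $\chi(z,a)=0$ otherwise.

{\bf Lemma 3.} {\it For every list system there is $\phi$ with $|\phi_e|\le16|E|$ for all $e$, such that for all $z$ and $a$}
$$
\dv\phi(z,a)\ge\chi(z,a)-5\eta/|\mathcal Z| .
$$

{\it Proof.} We have $7\Delta(w)=\max_\phi\sum_z\Ex_{a\sim w_z}\dv\phi(z,a)$, where the maximum is over functions with values in $[0,7]$. So Lemma 2 says that
$$
\max_w\min_\phi\sum_z\Ex_{a\sim w_z}\big(\chi(z,a)-\dv\phi(z,a)\big)\le5\eta .
$$
The sum is affine in each of $w$ and $\phi$, and both range over compact convex sets. By the minimax theorem there is $\phi$ such that the numbers $\lambda_z=\max_a(\chi(z,a)-\dv\phi(z,a))$ satisfy $\sum_z\lambda_z\le5\eta$. Note that $|\lambda_z|\le1+7|E|$.

For each $z\ne o$ add the constant $\lambda_z-5\eta/|\mathcal Z|$ to $\phi_{(o,z)}$. This makes $\lambda_z$ equal to $5\eta/|\mathcal Z|$ and leaves $\sum_z\lambda_z$ unchanged, so now $\lambda_o\le5\eta/|\mathcal Z|$ as well. The new functions are bounded in absolute value by $9+7|E|\le16|E|$. \hfill$\Box$

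\section{The cipher}

Let $0<\epsilon\le1/2$. We use the system of Section 3 with $\eta=\epsilon/80$, and put
$$
D=\lceil\epsilon^{-2}\rceil,\quad R=\lceil2^{20}D|E|^4\epsilon^{-4}\rceil,\quad T=\lceil8\kappa D|E|R/\epsilon\rceil,\quad \Lambda=D|E|R+QT .
$$
These numbers depend only on $\epsilon$ and are polynomial in $1/\epsilon$. For message length $n$ take $t=\lfloor n/((1+\epsilon/4)QT)\rfloor$. Fix an absolute constant $C$ so large that $\Lambda\lceil\log|\mathcal Z|\rceil\le\epsilon^{-C}$ and that $n\ge\epsilon^{-C}$ implies
\begin{equation}\label{tbig}
t\ge J/\eta,\qquad t\ge16\log|\mathcal Z|/\epsilon,\qquad 2^{\eta t}\ge QT .
\end{equation}
Then
\begin{equation}\label{nt}
(1+\epsilon/4)\,tQT\le n\le(1+\epsilon/2)\,tQT .
\end{equation}

{\bf Constructing the family.}

i) An {\it entry} is a pair $(z,a)$, where $z\in\mathcal Z$ and $a$ is an outcome of $z$. A {\it message} is a sequence of entries at positions $1,\dots,\Lambda$, in which at most $D|E|R$ measurements are not short. Since $\Lambda\le2QT$, the logarithm of the number of messages is at most
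$$
\Lambda\log|\mathcal Z|+\kappa tD|E|R+tQT\le(\epsilon/8+\epsilon/8+1)\,tQT\le n .
$$
We identify the messages with distinct words of $\{0,1\}^n$.

ii) Introduce $\Lambda$ {\it slots}. The {\it fixed slots} are the pairs $(z,l)$ with $z$ short and $1\le l\le T$. The {\it test slots} are the triples $(d,e,r)$ with $1\le d\le D$, $e\in E$ and $1\le r\le R$. The test slots with the same $d$ form {\it group} $d$.

iii) A {\it description} $\theta$ consists of a bijection $\pi$ from slots to positions, an outcome $b_{zl}$ of $z$ for every fixed slot, and an outcome $b_{der}$ of $e^-$ for every test slot.

iv) The source $p_\theta$ chooses a group $d^*$ uniformly. For each slot $(d^*,e,r)$ it independently draws an outcome $a$ of $e^+$ with probability $\Pr(a\mid b_{d^*er})$ and gives the slot the entry $(e^+,a)$. Every other test slot gets the entry $(e^-,b_{der})$, and every fixed slot gets $(z,b_{zl})$. The entries are placed in their positions according to $\pi$.

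Let $P_{n,\epsilon}$ be the finite family of all $p_\theta$. Thus Eve knows a coarse sequence of entries, and the source refines one of its $D$ groups. Alice sees the resulting message but does not know $\theta$.

{\bf Use of the cipher.} Let $M=((z_1,a_1),\dots,(z_\Lambda,a_\Lambda))$. Alice writes the names $z_1,\dots,z_\Lambda$ as a word of $\Lambda\lceil\log|\mathcal Z|\rceil$ bits and adds to it, bitwise modulo 2, a key of the same length. She sends the result together with the state
$$
\rho^{z_1}_{a_1}\otimes\dots\otimes\rho^{z_\Lambda}_{a_\Lambda}.
$$
Bob recovers the names, applies $z_j$ to the $j$th factor and obtains $a_j$ with certainty. (Words that are not messages have probability zero for all sources. They can be sent unencrypted with a flag.)

{\bf Theorem 3.} {\it There is an absolute constant $C$ such that, for all $0<\epsilon\le1/2$ and $n\ge\epsilon^{-C}$, the family $P_{n,\epsilon}$ of distributions on $\{0,1\}^n$ has the following properties.

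i) The quantum cipher described above is $\epsilon$-entropically secure for $P_{n,\epsilon}$. Its key length does not depend on $n$ and is at most $\epsilon^{-C}$.

ii) For every classical cipher with key length $k\le(1-\epsilon)n$ there are $p\in P_{n,\epsilon}$, a function $f$ and an adversary $A$ such that
$$
\Pr\{A(Y)=f(M)\}\ge1-\epsilon/2,
$$
whereas without $Y$ the value $f(M)$ cannot be guessed with probability above $\epsilon^2$. In particular, the leakage is at least $1-\epsilon$.}

{\it Proof of i).} Only security remains to be checked. Fix $\theta$ and an adversary $A$. For every group $d$ independently draw the tuple $X_d$ of refined outcomes as in step iv), and let $X=(X_1,\dots,X_D)$. With $d^*$ independent of $X$, the message is a function $M(d^*,X_{d^*})$. Let $\rho(X)$ be the product state of the sequence of entries in which all $D$ groups are refined according to $X$.

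By (\ref{ref}), the state sent by Alice is the average of $\rho(X)$ given $d^*$ and $X_{d^*}$. The encrypted names are uniform for every message. So the joint distribution of $M$ and Eve's answer does not change if she is given a fresh uniform word and the state $\rho(X)$. In this experiment $d^*$ is independent of the pair formed by $X$ and her answer, which we also denote by $A$.

Let $\hat A$ have the distribution of $A$ and be independent of $M$. For a function $f$, let $\nu_X(y)$ be the fraction of $d$ with $f(M(d,X_d))=y$, and let $\nu(y)=\Ex\nu_X(y)=\Pr\{f(M)=y\}$. Then
$$
\Pr\{A=f(M)\}=\Ex\,\nu_X(A),\qquad \Pr\{\hat A=f(M)\}=\Ex\,\nu(A).
$$
The $X_d$ are independent, so $\mathrm{Var}\,\nu_X(y)\le\nu(y)/D$. Hence the two probabilities differ by at most
$$
\Ex\max_y|\nu_X(y)-\nu(y)|\le\Big(\sum_y\mathrm{Var}\,\nu_X(y)\Big)^{1/2}\le D^{-1/2}\le\epsilon .
$$

{\it Proof of ii).} For given $\theta$, the names in $M$ determine $d^*$. We take $f(M)=d^*$, which cannot be guessed without $Y$ with probability above $1/D\le\epsilon^2$. We describe an attack and show that it succeeds with probability at least $1-\epsilon/2$ for a random $\theta$. It then does so for some fixed $\theta$.

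{\it Step 1: the attack.} Eve decrypts $Y$ with every key and obtains a set $\mathcal L_0$ of at most $2^k$ messages that contains $M$. Number the fixed slots $1,\dots,QT$ in an order chosen once and for all. She knows their positions and entries from $\theta$. Let $\mathcal L_i$ consist of the members of $\mathcal L_0$ that have the correct entries at the positions of the first $i$ fixed slots. Always $M\in\mathcal L_i$.

For a position $j$, a short $z$ and $0\le i<QT$, let $L^{j,i}_z$ be the set of those $a$ for which at least $2^{-(1-2\eta)t}|\mathcal L_i|$ members of $\mathcal L_i$ have the entry $(z,a)$ at position $j$. Let $L^j_z=\bigcup_iL^{j,i}_z$. By (\ref{tbig}),
$$
|L^j_z|\le QT\,2^{(1-2\eta)t}\le2^{(1-\eta)t}.
$$
So $(L^j_z)_z$ is a list system for each $j$. Let $\phi^j$ be the functions that Lemma 3 provides for it, chosen by a fixed rule. Eve outputs a group $d$ that maximises
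$$
\score(d)=\sum_{e\in E}\frac1R\sum_{r=1}^R\phi^{\pi(d,e,r)}_e(b_{der}).
$$

{\it Step 2: the random source.} Choose $\pi$ uniformly. Independently choose each outcome in $\theta$, giving an outcome $b$ of $z$ the probability $\Tr\Pi^z_b/\dim\mathcal H$. After refinement, an outcome $a$ of $e^+$ has probability $\Tr\Pi^{e^+}_a/\dim\mathcal H$. So, given $d^*$, the outcomes in the slots are independent, and the distribution of each depends only on the measurement in that slot. Moreover, $Y$ depends on $(\theta,d^*)$ only through $M$.

From now on we condition on $(d^*,M,Y)$. By the above, $\pi$ is then uniform among the bijections that send each slot to a position of $M$ holding the measurement of that slot. Write $(z_j,a_j)$ for the entry of $M$ at position $j$.

Let $\Pos(z)$ be the set of positions of the test slots whose measurement is $z$. It is nonempty for all $z$, because of the edges $(o,z)$. For short $z$ it has $(D-1)R+R=DR$ elements.

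{\it Step 3: many outcomes lie in Eve's lists.} Call a position $j$ with short $z_j$ {\it $i$-predictable} if $a_j\in L^{j,i}_{z_j}$. Call fixed slot number $i+1$ a {\it hit} if its position is $i$-predictable. If it is not a hit, then $|\mathcal L_{i+1}|<2^{-(1-2\eta)t}|\mathcal L_i|$. By (\ref{nt}), $k\le(1-\epsilon/2)tQT$. Since $\mathcal L_{QT}$ is nonempty, the number of fixed slots that are not hits is at most
$$
\frac{k}{(1-2\eta)t}\le\frac{1-\epsilon/2}{1-2\eta}\,QT\le(1-\epsilon/4)\,QT .
$$
For short $z$, let $\xi_z$ be the fraction of hits among the $T$ slots $(z,l)$, and let $\zeta_z$ be the fraction of $j\in\Pos(z)$ with $a_j\in L^j_z$. We have just shown that the average of $\xi_z$ over short $z$ is at least $\epsilon/4$. We claim that
\begin{equation}\label{xz}
\Ex\max(0,\,\xi_z-\zeta_z)\le R^{-1/2}.
\end{equation}

Reveal the positions of the fixed slots in order. After $i$ of them have been revealed, $\mathcal L_i$ is determined, and hence so are the $i$-predictable positions. Suppose slot $i+1$ has measurement $z$. Let $\mu_i$ be the fraction of $i$-predictable positions among the unrevealed positions holding $z$, and let $\bar\mu$ be the average of $\mu_i$ over these $T$ values of $i$.

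Slot $i+1$ is a hit with conditional probability $\mu_i$. So $\xi_z-\bar\mu$ is an average of $T$ martingale differences of variance at most $1/4$, and $\Ex|\xi_z-\bar\mu|\le1/(2\sqrt T)$.

At the same moment, $\Pos(z)$ is a uniform $DR$-element subset of the unrevealed positions holding $z$. So the fraction $\mu'_i$ of $i$-predictable positions in $\Pos(z)$ has conditional mean $\mu_i$ and conditional variance at most $1/(4DR)$. Since $L^{j,i}_z\subset L^j_z$, we have $\zeta_z\ge\mu'_i$ for each of these $i$. Averaging over $i$ gives $\Ex\max(0,\bar\mu-\zeta_z)\le1/(2\sqrt{DR})$. As $T\ge R$, (\ref{xz}) follows.

By (\ref{xz}) and Markov's inequality,
\begin{equation}\label{good}
\frac1Q\sum_{z\ \mathrm{short}}\zeta_z\ge\epsilon/8
\end{equation}
except with probability at most $8/(\epsilon\sqrt R)\le\epsilon/4$.

{\it Step 4: the true group has the highest score.} Condition also on the positions of all the fixed slots. This determines all $\phi^j$, $\Pos(z)$ and $\zeta_z$. Assume that (\ref{good}) holds.

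For given $d$ and $e$, the $R$ positions $j=\pi(d,e,r)$ are a uniform sample without replacement. If $d=d^*$, the sample is drawn from $\Pos(e^+)$ and $b_{der}=a_j|_{e^-}$. Otherwise it is drawn from $\Pos(e^-)$ and $b_{der}=a_j$. Hence, for every $d\ne d^*$,
\begin{align*}
\Ex\score(d^*)-\Ex\score(d)
&=\sum_{e\in E}\Big(\Ex_{j\in\Pos(e^+)}\phi^j_e(a_j|_{e^-})-\Ex_{j\in\Pos(e^-)}\phi^j_e(a_j)\Big)\\
&=\sum_{z\in\mathcal Z}\Ex_{j\in\Pos(z)}\dv\phi^j(z,a_j)\\
&\ge\frac1Q\sum_{z\ \mathrm{short}}\zeta_z-5\eta\ \ge\ \epsilon/16 ,
\end{align*}
by Lemma 3 and (\ref{good}).

Each score is a sum of $|E|$ sample means, each with standard deviation at most $16|E|/\sqrt R$. So its own standard deviation is at most $16|E|^2/\sqrt R$. By Chebyshev's inequality, the probability that some score differs from its mean by $\epsilon/32$ or more is at most
$$
D\,\frac{2^{18}|E|^4}{\epsilon^2R}\le\epsilon/4 .
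$$
Otherwise $d^*$ is the unique group with the highest score. Together with Step 3, Eve fails with probability at most $\epsilon/2$. \hfill$\Box$

\section{Conclusion}

The key length needed to cope with unknown statistics is not a property of the family of sources alone. For the family $P_{n,\epsilon}$ it is almost $n$ with classical ciphertexts and is independent of $n$ with quantum ones. The attack uses only the fact that Eve can try all the keys on one ciphertext, so longer ciphertexts and additional private randomness do not help a classical cipher. By Proposition 1, such a separation is impossible for convex families and for indistinguishability. In our cipher the ciphertext does carry information about which source is in use, and Definition 1 permits this because Eve already knows the source.

Two questions remain. Our family depends on the random tables of Lemma 1, and we do not know whether a comparable separation holds for a family of practical interest. Also, our key length is polynomial in $1/\epsilon$, and we do not know whether the same separation can be obtained with $O(\log(1/\epsilon))$ bits.

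\end{document}
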